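# A Short Proof of the PAC Bound for Approximate Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the generalization bound of Cao and Boley for a support vector machine (SVM) trained on cluster centers instead of the original data. We give a short proof that needs no stability analysis: however the data are clustered, the weight vector lies in one fixed ball, and a classical uniform estimate over that ball is enough. This yields their inequality, with the same constants, for every sample size, every partition and every confidence level $1-\delta\ge 1-e^{-1/2}\approx 0.39$. It follows from a bound that holds for all $\delta$ and is sharper at these levels. The original statement also admits confidence levels arbitrarily close to zero. We show by a counterexample that it is false in that generality, so some restriction on $\delta$ is unavoidable.

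**Keyword:** Support Vector Machines, Approximate Solutions, Generalization Bounds, Rademacher Averages

## 1 Introduction

A simple way to make SVM training cheaper is to cluster the data and train on the weighted cluster centers. One would like the loss of the resulting *approximate SVM* on the original data to remain a reliable guide to its error rate.

Cao and Boley [3, Theorem 3.1] stated such a guarantee. In the notation of section 2, it asserts that for any way of clustering, any $n\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\operatorname{err}(\widetilde h)\le R_{\rm emp}(\widetilde f;\mathcal D)+\frac{\chi^2}{\lambda n}+\left(\frac{2\chi^2}{\lambda}+1\right)\sqrt{\frac{\ln 1/\delta}{2n}}. \tag{1.1}$$

One approach to bounds of this kind is algorithmic stability, which Bousquet and Elisseeff [2] applied to the exact SVM. The argument in [3], the only one for (1.1) that we know of, follows this approach. It compares the minimizers for two neighboring datasets using Bregman divergences and a case analysis on labels, and then invokes a stability-to-generalization lemma. The obstacle is that changing one datum may rearrange the clusters. As section 4 explains, the stability claimed in [3] can in fact fail.

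Another approach bounds the error simultaneously for all weight vectors in a ball, as in the margin bounds of Koltchinskii and Panchenko [4] and Bartlett and Mendelson [1]. We take this route. Comparing the minimizer with its own scalar multiples confines it to a ball that does not depend on the clustering, and the cost of uniformity over this ball fits inside the last term of (1.1). Both ingredients are standard, and we prove both, quoting only McDiarmid's inequality. Our contribution is to observe that they suffice and to show where (1.1) stops being true.

We do not prove (1.1) for all $\delta\in(0,1)$, because that statement is false. We prove it whenever

$$\ln 1/\delta\ \ge\ \min\left(\frac12,\ \frac{\lambda}{\chi^2}\right), \tag{1.2}$$

which includes every $\delta\le 0.6$. We also show that it can fail at $\ln 1/\delta=10^{-4}\lambda/\chi^2$, for arbitrarily large $\chi^2/\lambda$. In this sense the threshold (1.2) is optimal up to a constant factor.

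Section 2 fixes the setting, section 3 contains the whole proof, section 4 examines the remaining values of $\delta$ and the relation to earlier work, and section 5 concludes. The counterexample is verified in the Appendix.

## 2 Approximate Support Vector Machines

The training dataset $\mathcal D$ consists of $n$ independent draws $(\mathbf x_i,y_i)$ from a distribution $\mathbb P$ on $\mathcal X\times\{1,-1\}$. Let $K$ be a Mercer kernel with feature map $\phi$ into a separable Hilbert space $\mathbb H$, and let

$$\chi=\sup_{\mathbf x\in\mathcal X}\sqrt{K(\mathbf x,\mathbf x)}=\sup_{\mathbf x\in\mathcal X}\|\phi(\mathbf x)\|.$$

We assume $0<\chi<\infty$, since otherwise (1.1) is trivial. A weight vector $\mathbf w\in\mathbb H$ defines a function $f(\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle$ and a classifier $h=\operatorname{sign}(f)$. Writing $s_+=\max(0,s)$, the error rate and the empirical hinge loss are

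$$\operatorname{err}(h)=\mathbb P\big(h(\mathbf x)\ne y\big),\qquad R_{\rm emp}(f;\mathcal D)=\frac1n\sum_{i=1}^n\big(1-y_if(\mathbf x_i)\big)_+ .$$

Algorithm 1 restates the training procedure of [3].

> **Algorithm 1** Algorithm $\mathcal A_{\rm approx}$
>
> **Require:** $\mathcal D$, $K$, an integer $k\le n$, and $\lambda>0$.
>
> 1. By any rule, split $\mathcal D$ into nonempty clusters $\mathcal D_1,\dots,\mathcal D_k$ such that the data in $\mathcal D_j$ share a label $\widetilde y_j$.
> 2. Set $n_j=|\mathcal D_j|$ and $\mathbf c_j=\frac1{n_j}\sum_{(\mathbf x,y)\in\mathcal D_j}\phi(\mathbf x)$.
> 3. **Return** the function $\widetilde f$ and classifier $\widetilde h$ whose weight vector $\widetilde{\mathbf w}$ minimizes
> $$\widetilde R(\mathbf w)=\sum_{j=1}^k\frac{n_j}{n}\big(1-\widetilde y_j\langle\mathbf w,\mathbf c_j\rangle\big)_++\lambda\|\mathbf w\|^2 .$$

The minimizer exists and is unique because $\widetilde R$ is continuous and strongly convex.

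*Remark 2.1.* In [3] the empirical term of (1.1) is called the hinge loss of $\widetilde h$. As usual, this must mean the hinge loss of the real-valued function $\widetilde f$. Indeed, take $K(\mathbf x,\mathbf x')=\mathbb I_{\mathbf x=\mathbf x'}$, uniform $\mathbf x$ in a very large finite set, independent fair labels, $k=n$ and $\lambda=1$. With high probability $\operatorname{sign}(\widetilde f)$ has zero loss on $\mathcal D$, yet its error rate is at least $1/2$. ■

## 3 Generalization Performance of Approximate SVM

### 3.1 A Uniform Bound over a Ball

We use McDiarmid's inequality [6]. If $F$ is a function of $n$ independent random variables, and changing any one of them changes $F$ by at most $c/n$, then for all $t>0$,

$$\Pr(F>\mathbb EF+t)\le e^{-2nt^2/c^2}. \tag{3.1}$$

Lemma 3.1 is the standard margin bound [1, 4]. The middle step of its proof is the contraction principle of Ledoux and Talagrand [5], argued one coordinate at a time as in [7].

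**LEMMA 3.1.** *Fix $r>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|\le r$ satisfies*

$$\operatorname{err}(h)\le R_{\rm emp}(f;\mathcal D)+\frac{2r\chi}{\sqrt n}+\sqrt{\frac{\ln1/\delta}{2n}}.$$

*Proof.* The function $g(s)=\min(1,(1-s)_+)$ is 1-Lipschitz and satisfies $\mathbb I_{s\le0}\le g(s)\le(1-s)_+$. Put $\mathbf u=y\phi(\mathbf x)$, $\mathbf u_i=y_i\phi(\mathbf x_i)$ and $g_{\mathbf w}(\mathbf u)=g(\langle\mathbf w,\mathbf u\rangle)$. With all suprema taken over the ball, $\operatorname{err}(h)-R_{\rm emp}(f;\mathcal D)$ is at most

$$F=\sup_{\mathbf w}\Big[\mathbb E\,g_{\mathbf w}(\mathbf u)-\frac1n\sum_i g_{\mathbf w}(\mathbf u_i)\Big].$$

Since $0\le g\le1$, inequality (3.1) applies with $c=1$. It remains to show that $\mathbb EF\le2r\chi/\sqrt n$.

Let $(\mathbf u_i')$ be an independent copy of the sample, and let $\sigma_i$ be independent fair signs. By Jensen's inequality, and because swapping $\mathbf u_i$ with $\mathbf u_i'$ preserves the joint distribution,

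$$n\,\mathbb EF\le\mathbb E\sup_{\mathbf w}\sum_i\sigma_i\big(g_{\mathbf w}(\mathbf u_i')-g_{\mathbf w}(\mathbf u_i)\big)\le2\,\mathbb E\sup_{\mathbf w}\sum_i\sigma_ig_{\mathbf w}(\mathbf u_i).$$

We now remove $g$ from one term at a time. Condition on everything except $\sigma_i$, and let $A(\mathbf w)$ be the sum of the other terms. Then

$$\begin{aligned}
2\,\mathbb E_{\sigma_i}\sup_{\mathbf w}\big[A(\mathbf w)+\sigma_ig_{\mathbf w}(\mathbf u_i)\big]
&=\sup_{\mathbf w,\mathbf v}\big[A(\mathbf w)+A(\mathbf v)+g_{\mathbf w}(\mathbf u_i)-g_{\mathbf v}(\mathbf u_i)\big]\\
&\le\sup_{\mathbf w,\mathbf v}\big[A(\mathbf w)+A(\mathbf v)+|\langle\mathbf w-\mathbf v,\mathbf u_i\rangle|\big]\\
&=2\,\mathbb E_{\sigma_i}\sup_{\mathbf w}\big[A(\mathbf w)+\sigma_i\langle\mathbf w,\mathbf u_i\rangle\big],
\end{aligned}$$

where the absolute value can be dropped by the symmetry between $\mathbf w$ and $\mathbf v$. Doing this for $i=1,\dots,n$ gives

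$$n\,\mathbb EF\le2r\,\mathbb E\Big\|\sum_i\sigma_i\mathbf u_i\Big\|\le2r\Big(\sum_i\mathbb E\|\mathbf u_i\|^2\Big)^{1/2}\le2r\chi\sqrt n .\qquad■$$

### 3.2 Analysis of Algorithm $\mathcal A_{\rm approx}$

The only fact we need about the algorithm is that its output has small norm. Estimates of this type are familiar for regularized kernel methods [2, 9].

**LEMMA 3.2.** *For every dataset and every partition, $\|\widetilde{\mathbf w}\|\le\min\Big(\dfrac{\chi}{2\lambda},\dfrac1{\sqrt{2\lambda}}\Big)$.*

*Proof.* Let $0<t<1$. Replacing a margin $s$ by $ts$ raises the hinge loss $(1-s)_+$ by at most $(1-t)|s|$, by the Lipschitz property. It also raises it by at most $1-t$, since $1-ts=t(1-s)+(1-t)$. As $\|\mathbf c_j\|\le\chi$, the inequality $\widetilde R(\widetilde{\mathbf w})\le\widetilde R(t\widetilde{\mathbf w})$ therefore gives

$$\lambda(1-t^2)\|\widetilde{\mathbf w}\|^2\le(1-t)\min\big(\chi\|\widetilde{\mathbf w}\|,\,1\big).$$

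Divide by $1-t$ and let $t\to1$. ■

The main result follows at once from the two lemmas.

**THEOREM 3.1.** *Let $a=\chi^2/\lambda$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the output of $\mathcal A_{\rm approx}$ satisfies*

$$\operatorname{err}(\widetilde h)\le R_{\rm emp}(\widetilde f;\mathcal D)+\frac{\min(a,\sqrt{2a})}{\sqrt n}+\sqrt{\frac{\ln1/\delta}{2n}}, \tag{3.2}$$

*simultaneously for all $k$ and all partitions allowed in Algorithm 1. If $\delta$ satisfies (1.2), in particular if $\delta\le e^{-1/2}$, then (1.1) holds on the same event, even with its term $\chi^2/(\lambda n)$ deleted.*

*Proof.* Lemma 3.1 with the radius from Lemma 3.2 gives (3.2). Under (1.2),

$$2a\sqrt{\frac{\ln1/\delta}{2n}}\ \ge\ 2a\sqrt{\frac{\min(1/2,\,1/a)}{2n}}\ =\ \frac{\min(a,\sqrt{2a})}{\sqrt n}.\qquad■$$

## 4 Discussions

The bound (3.2) grows like $\chi/\sqrt{\lambda n}$, whereas (1.1) grows like $\chi^2/(\lambda\sqrt n)$. For fixed $\chi$ and $\delta$, its deviation terms therefore vanish as soon as $\lambda n\to\infty$ with $n$, rather than $\lambda\sqrt n\to\infty$. Since it holds for all partitions at once, one may try many clusterings and keep the best. The proof used only that the representatives have norm at most $\chi$ and nonnegative weights summing to one, so it also covers medoids and weighted subsamples. This differs from work on data reduction and coresets [8, 10], which controls how far the reduced problem is from the exact one. No such closeness is needed here.

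We turn to the values of $\delta$ excluded by (1.2), all of which correspond to confidence below $40\%$. The following proposition, proved in the Appendix, shows that no argument can cover all of them.

**PROPOSITION 4.1.** *Let $m\ge1000$ be an integer, and let $K$ be the linear kernel on the unit ball of $\mathbb R^{2m}$, so that $\chi=1$. Put $\lambda=1/(16m)$, $k=m+1$ and $\ln1/\delta=10^{-4}\lambda/\chi^2$. For every sufficiently large $n$, there are a distribution $\mathbb P$ and a deterministic partition rule allowed in Algorithm 1 for which (1.1) holds with probability less than $1-\delta$.*

The same example refutes [3, Lemma 3.2], which claims that replacing one datum changes $\widetilde f$ by at most $\chi^2/(\lambda n)$. The proof of that lemma uses the inequality $(1-s_1)_+-(1-s_2)_+\le s_2-s_1$, which fails at $s_1=2$, $s_2=1$. Our partition rule is built for the purpose, as the statement in [3] permits. It does not affect the bound of [2] for the exact SVM.

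When $a\le2$ the algorithm is stable, and (1.1) holds for all $\delta\in(0,1)$. To see this, let $\bar{\mathbf u}=\frac1n\sum_i\mathbf u_i$. We have $\widetilde R(\mathbf w)\ge1-\langle\mathbf w,\bar{\mathbf u}\rangle+\lambda\|\mathbf w\|^2$, with equality on the ball $\|\mathbf w\|\le1/\chi$. The minimizer $\bar{\mathbf u}/(2\lambda)$ of the right side lies in this ball, so it equals $\widetilde{\mathbf w}$. Replacing one datum thus changes $\widetilde f$ by at most $a/n$ everywhere. Following [2], consider

$$G=\mathbb E_{\mathbf u}\,g_{\widetilde{\mathbf w}}(\mathbf u)-\frac1n\sum_ig_{\widetilde{\mathbf w}}(\mathbf u_i).$$

Exchanging $\mathbf u$ with $\mathbf u_i$ shows that $\mathbb EG\le a/n$, and replacing one datum changes $G$ by at most $(2a+1)/n$. Now (3.1) gives (1.1).

## 5 Conclusion

The PAC bound for approximate SVMs follows from a bound on the norm of the weight vector, with no analysis of how the clusters respond to the data. The argument recovers the inequality of [3], in a stronger form, at every confidence level of $40\%$ or more, and (3.2) is a valid replacement at all levels. We have not determined the exact set of $\delta$ for which (1.1) holds when $\chi^2/\lambda>2$. Theorem 3.1 and Proposition 4.1 identify the order $\lambda/\chi^2$ of the threshold for $\ln1/\delta$, and its best constant remains open.

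## Appendix: Proof of Proposition 4.1

Throughout, $m$ is fixed and $n\to\infty$. The idea is to make the classifier err on whichever points the sample underrepresents.

**The distribution.** Split $\mathbb R^{2m}$ into $m$ orthogonal planes. In the $j$-th plane choose unit vectors $\mathbf e_j^+,\mathbf e_j^-$ with inner product $-1/n$. Let

$$\mathbf s=\frac4m\sum_{j=1}^m(\mathbf e_j^++\mathbf e_j^-),\qquad\text{so that}\quad\|\mathbf s\|^2\le\frac{32}m<1.$$

Give $\mathbf s$ probability $1/2$ and each $\mathbf e_j^\pm$ probability $1/(4m)$. All labels are $1$. Let $N_j^\pm$ count the copies of $\mathbf e_j^\pm$ in $\mathcal D$. Let $E$ be the event that every $N_j^\pm\ge n/(8m)$ and that $\mathbf s$ occurs at least $n/3$ times. By the law of large numbers, $\Pr(E)\to1$.

**The partition.** Let $\mathbf p_j$ be the more frequent of $\mathbf e_j^+,\mathbf e_j^-$ in $\mathcal D$, with ties going to $\mathbf e_j^+$, and let $\mathbf q_j$ be the other. On $E$, let $\mathcal D_j$ consist of the copies of $\mathbf p_j$ for $j\le m$, and put all remaining data in $\mathcal D_{m+1}$. Off $E$, use any fixed partition of the indices into $k$ clusters.

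**The output.** We claim that on $E$ the minimizer is $\mathbf w_0=\sum_j\mathbf p_j$. We have

$$\langle\mathbf w_0,\mathbf p_j\rangle=1,\qquad\langle\mathbf w_0,\mathbf q_j\rangle=-\frac1n,\qquad\langle\mathbf w_0,\mathbf s\rangle=4\Big(1-\frac1n\Big). \tag{A.1}$$

Copies of $\mathbf s$ make up at least a third of $\mathcal D_{m+1}$, so for $n\ge7$,

$$\langle\mathbf w_0,\mathbf c_{m+1}\rangle\ge\frac43\Big(1-\frac1n\Big)-\frac1n\ge1.$$

Hence all hinge terms of $\widetilde R(\mathbf w_0)$ vanish, and $\widetilde R(\mathbf w_0)=\lambda m$. For arbitrary $\mathbf w$, put $t_j=\langle\mathbf w,\mathbf p_j\rangle$. The $\mathbf p_j$ are orthonormal and $n_j/n\ge2\lambda$ for $j\le m$, so

$$\widetilde R(\mathbf w)\ge\sum_{j=1}^m\big[2\lambda(1-t_j)+\lambda t_j^2\big]=\lambda\sum_{j=1}^m\big[1+(1-t_j)^2\big]\ge\lambda m.$$

This proves the claim. By (A.1), the misclassified points of the support are exactly the $\mathbf q_j$. Thus, on $E$,

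$$\operatorname{err}(\widetilde h)=\frac14,\qquad R_{\rm emp}(\widetilde f;\mathcal D)=\Big(1+\frac1n\Big)Q\le Q+\frac1n,\qquad\text{where } Q=\frac1n\sum_{j=1}^m\min(N_j^+,N_j^-). \tag{A.2}$$

**The probability of (1.1).** Put $\rho=\sqrt{m/n}$. The difference $N_j^+-N_j^-$ is a sum of $n$ i.i.d. centered variables of variance $1/(2m)$, whose law does not depend on $n$. The central limit theorem gives $\mathbb E|N_j^+-N_j^-|\sim\sqrt{n/(\pi m)}$, since bounded second moments of the normalized sums ensure uniform integrability. Using $\min(b,c)=\frac12(b+c-|b-c|)$, we obtain

$$\mathbb EQ=\frac14-\Big(\frac1{2\sqrt\pi}+o(1)\Big)\rho .$$

Removing a datum lowers $nQ$ by $0$ or $1$, and adding one raises it by $0$ or $1$. So (3.1) applies with $c=1$, and

$$\Pr\big(Q>\mathbb EQ+\rho/8\big)\le e^{-m/32}.$$

For our choice of $\delta$, the last term of (1.1) is $\dfrac{32m+1}{100\sqrt{32mn}}\le\dfrac\rho8$. If $E$ occurs and $Q\le\mathbb EQ+\rho/8$, then by (A.2) the right side of (1.1) is at most

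$$\mathbb EQ+\frac\rho4+\frac{16m+1}n=\frac14-\Big(\frac1{2\sqrt\pi}-\frac14+o(1)\Big)\rho.$$

Since $\sqrt\pi<2$, this is less than $\frac14=\operatorname{err}(\widetilde h)$ for large $n$. Consequently, for large $n$, inequality (1.1) holds with probability at most $e^{-m/32}+\Pr(E^c)\le2e^{-m/32}$. On the other hand, for $m\ge1000$,

$$1-\delta=1-e^{-1/(160000\,m)}\ge\frac1{320000\,m}>2e^{-m/32}.\qquad■$$

To see the failure of stability mentioned in section 4, take a dataset in $E$ with $N_1^+=N_1^-\ge n/(8m)+1$, and replace one copy of $\mathbf e_1^+$ by $\mathbf e_1^-$. By (A.1), $\widetilde f(\mathbf e_1^+)$ jumps from $1$ to $-1/n$, however large $n$ is.
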